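# When Backward Induction Finds Optimal Sequential Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal treatment strategies are commonly estimated by backward induction, or Q–learning: regress the outcome on the last action and some state variables, maximise, and repeat for the preceding action. We give a necessary and sufficient graphical condition for this procedure to return an optimal strategy from observational data. The diagram may contain arbitrary hidden variables, and the states may be any subsets of the decision maker's information. The condition is a form of simple stability, restricted to a recursively defined set of variables. When it fails, there are models in which the best strategy almost always succeeds and the computed one almost always fails. We describe all valid choices of states. We also determine which individual decision rules can be identified by any method.

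## 1 INTRODUCTION

Suppose that a clinic wants to learn from its records how to adjust a patient's medication over successive visits. The analyst selects some variables for each visit, finds the best final dose by regression on them, and works backwards. Two things can go wrong. The doctors who produced the records may have acted on signs that were never written down. And the selected variables may omit something on which an earlier dose was based, so that the regression changes once that dose is chosen differently. Neither problem is always harmful, and the analyst needs to know when it is.

Dawid & Didelez (2008) showed that *simple stability* is sufficient when the whole history is used. This requires every covariate, given the past, to have the same distribution under observation and intervention. They also showed that, under regularity assumptions suited to optimisation, an apparently weaker sufficient check reduces to it. They did not obtain a necessary condition. Later complete identification results concern the value of a given strategy (Tian, 2008; Shpitser & Sherman, 2018), and recent graphical conditions for choosing states are sufficient ones (Andersen & Zhao, 2025). These results do not settle our question, because a biased regression can still be maximised by the right action.

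Our main result is an exact criterion, which we call *requisite stability*. If it holds, backward induction is optimal in every model with a positive observational distribution. If it fails, the loss in success probability can be arbitrarily close to one, however large the sample. The criterion takes a few graph searches per stage. We work with population distributions throughout and leave estimation error aside.

Sections 2 and 3 describe the problem and the procedure. Section 4 gives the criterion and all choices of states that satisfy it. Section 5 allows arbitrary methods and asks which single decision rules are identified. Sections 6 and 7 discuss related work and the scope of the results.

## 2 GENERAL SET–UP

We have actions $A_1,\dots,A_N$, observed covariates $\mathbf L$, hidden variables $\mathbf U$ and an observed outcome $Y$. They are ordered in time, with $Y$ last. A directed acyclic graph $D$ on these variables has all its arrows pointing forward in time.

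A *model* gives each variable a finite state space and a mechanism, that is, a conditional distribution given its parents. This defines the observational regime $o$. The model is *positive* if every configuration of the observed variables has positive probability under $o$.

Each action has an *information set* $I_i$ of earlier observed variables. This may be the whole observed past, but need not be. A *strategy* $\mathbf s=(s_1,\dots,s_N)$ replaces the mechanism of each $A_i$ by a possibly randomised rule $s_i$ based on $I_i$. All other mechanisms are unchanged, which is the extended stability assumption of Dawid & Didelez (2008). We write $\rho$ for the strategy that draws all actions independently and uniformly. A value is *possible* if it has positive probability under $\rho$. Any value that occurs under another regime is possible.

The aim is to maximise $E\{k(Y);\mathbf s\}$ for a given function $k$. We call $\mathbf s$ *sequentially optimal* if

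$$E\{k(Y);\,t_1,\dots,t_{i-1},s_i,\dots,s_N\}\ \ge\ E\{k(Y);\mathbf t\}$$

for every $i$ and every strategy $\mathbf t$. The case $i=1$ is ordinary optimality.

## 3 BACKWARD INDUCTION

The analyst chooses a *state* $S_i\subseteq I_i$ for each stage. Write $Z_i=S_i\cup\{A_i\}$. Starting from $W_{N+1}=k(Y)$, backward induction computes

$$Q_i(x,a)=E(W_{i+1}\mid S_i=x,A_i=a;\,o),\qquad W_i=\max_a Q_i(S_i,a). \tag{1}$$

A rule is *greedy* if it always selects a maximiser in (1), and a strategy is greedy if all its rules are.

This is the population version of Q–learning with unrestricted regression models (Murphy, 2005). It also solves the Markov decision process whose transitions are the observed $p(S_{i+1}\mid S_i,A_i;o)$. When $S_i$ is the whole past, it is dynamic programming applied to the G–recursion of Robins (1986). We do not assume that the states are nested or Markov.

## 4 REQUISITE STABILITY

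### 4.1 THREE DIAGRAMS

Let $\sigma$ be a regime indicator. We use the following graphs.

- $D_\rho$ is $D$ with all arrows into actions removed.
- $D_o$ is $D$ with an arrow from $\sigma$ into every action.
- $D_s$ is $D_\rho$ with arrows from $\sigma$ and from $I_i$ into each $A_i$.

Every node counts as its own ancestor and descendant. A *walk* may repeat nodes and edges. It is *$Z$–open* if its colliders are in $Z$ and its other interior positions are not. We write $[X\perp\!\!\!\perp\sigma\mid Z]_G$ if no $Z$–open walk in $G$ joins $X\setminus Z$ to $\sigma$. This is the walk form of d–separation (cf. Shachter, 1998).

### 4.2 REQUISITE VARIABLES

Put $R_{N+1}=\{Y\}$ and proceed for $i=N,\dots,1$. Stage $i$ is *live* if $A_i$ is an ancestor of $R_{i+1}$ in $D_\rho$. Otherwise it is *idle*, and we put $R_i=R_{i+1}$.

At a live stage, an *$i$–walk* is a $Z_i$–open walk in $D_\rho$, possibly of length zero, that starts in $R_{i+1}\setminus Z_i$. Define

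$$\begin{aligned}R_i&=\{v\in S_i:\ v\in R_{i+1}\text{ or some }i\text{–walk ends at }v\},\\ H_i&=\{v\notin Z_i:\ \text{some }i\text{–walk ends at }v\}.\end{aligned}$$

We call $R_i$ the *requisite* part of the state.

We adopt the convention that backward induction passes over idle stages: there $W_i=W_{i+1}$, and every rule counts as greedy. The convention has no effect on Theorems 1 and 2 when every action is an ancestor of $Y$ in $D_\rho$ (see the remark after Lemma 2).

### 4.3 THE CRITERION

**Requisite stability:** at every live stage $i$,

$$[R_{i+1}\perp\!\!\!\perp\sigma\mid S_i,A_i]_{D_o}, \tag{2}$$

$$[R_{i+1}\perp\!\!\!\perp\sigma\mid S_i,A_i]_{D_s}. \tag{3}$$

Condition (2) says that the relevant regression is unaffected by how actions were chosen in the data. Condition (3) says that it is unaffected by how they will be chosen under a strategy.

**Theorem 1.** Under requisite stability, every greedy strategy is sequentially optimal, in every positive model and for every $k$.

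**Theorem 2.** Suppose requisite stability fails, and let $i$ be the last live stage at which (2) or (3) fails. Take $Y$ binary and $k(y)=y$.

(a) For every $\varepsilon>0$ there is a positive model in which some strategy has value above $1-\varepsilon$, while every strategy whose $i$th rule is greedy has value below $\varepsilon$.

(b) There is a positive model in which every action has at most two values and no greedy strategy is sequentially optimal.

**Proofs:** see appendix.

Thus, for any diagram, information sets and states, the worst–case regret of backward induction for a binary outcome is either zero or one. In (a), no change to the other rules can repair the damage done at stage $i$.

### 4.4 EXAMPLES

In both examples $I_i$ is the whole observed past.

**Example 1.** The observed order is $A_1,L,A_2,Y$, the states are $S_i=I_i$, and the arrows are

$$A_1\leftarrow U\to L,\qquad A_1\to L\to A_2,\qquad A_1\to A_2,\qquad A_1\to Y\leftarrow A_2 .$$

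Simple stability fails at $L$, and strategies that use $L$ generally have unidentified values. However, $R_2=\{A_1\}$ and requisite stability holds. An optimal strategy can therefore be found without identifying the values of all its competitors. If we add $L\to Y$, then $R_2=\{A_1,L\}$ and (2) fails at stage 1.

**Example 2.** The observed order is $A_1,L_2,A_2,L_3,A_3,Y$, and the arrows are

$$A_1\to L_2\leftarrow U'\to L_3\leftarrow A_2,\qquad L_3\to Y\leftarrow A_3,\qquad A_1\leftarrow U\to Y .$$

With $S_i=I_i$, the walk $Y\leftarrow U\to A_1\leftarrow\sigma$ violates (2) at stage 3. With $S_3=\{L_3\}$ and the other states unchanged, all checks pass. Discarding variables here takes the worst–case regret from one to zero. The resulting strategy is optimal among all those that use the whole history.

### 4.5 CHOOSING THE STATES

Let $R_i^*$ and $H_i^*$ be the sets obtained by taking $S_i=I_i$ at every stage. Let $K_i$ consist of the descendants in $D$ of those actions that have a parent in $H_i^*$.

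**Theorem 3.** States $S_1,\dots,S_N$ satisfy requisite stability if and only if the choice $S_i=I_i$ satisfies (3) at each of its live stages, and at each such stage

$$A_i\notin K_i\qquad\text{and}\qquad R_i^*\subseteq S_i\subseteq I_i\setminus K_i .$$

**Proof:** see appendix.

So if any states are valid, the requisite ones are. Once these are included, adjusting for further members of $I_i$ can destroy validity but cannot restore it.

Dawid & Didelez (2008) assume that $I_i$ is contained in the parents of $A_i$ in $D$. In that case (2) implies (3), so one diagram suffices. Also $A_i\notin K_i$ then implies $I_i\cap K_i=\emptyset$, so discarding variables cannot help. If the states are whole histories, every stage is live and every covariate is requisite, then (2) is exactly their graphical check of simple stability. Theorem 2 shows that it is then necessary.

## 5 IDENTIFIABILITY OF INDIVIDUAL RULES

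When (2) fails, some other method, such as a front–door formula, may recover some of the optimal rules. In this section we take $S_i=I_i$ and assume (3) at all live stages. This is automatic if the decision maker remembers all earlier information and actions.

Let $Q_i^\rho$ and $W_i^\rho$ be defined by (1) with $\rho$ in place of $o$. The optimal rules at a live stage are those that maximise $Q_i^\rho$, by (5) in the appendix. This function is determined by $k$ and the kernels

$$\kappa_j(r_{j+1}\mid r_j,a_j)=p(R_{j+1}=r_{j+1}\mid R_j=r_j,A_j=a_j;\,\rho) \tag{4}$$

at the live stages $j\ge i$.

We say that *rule $i$ is identified* if, for all state spaces, all $k$ and every positive observational distribution, some one rule is optimal at stage $i$ in every model giving that distribution. Similarly, a function is identified if all such models agree on it.

**Theorem 4.** For a live stage $i$, the following are equivalent.

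(a) Rule $i$ is identified.

(b) $Q_i^\rho$ is identified.

(c) $\kappa_j$ is identified at every live stage $j\ge i$.

**Proof:** see appendix.

Among the live stages, those with identified rules therefore form a final segment. A diagram cannot guarantee that we learn the right first treatment unless it guarantees the same for the later ones. The regret function $W_i^\rho-Q_i^\rho$ of Murphy (2003) is identified under the same condition, since its identification lies between (b) and (a).

By (3), $\kappa_j$ is also a conditional distribution under an unconditional intervention on the actions. Condition (c) can hence be decided by applying the algorithm of Shpitser & Pearl (2006) to the latent projection of $D$. That algorithm succeeds exactly when such a distribution is identified (for positive distributions, see also Kivva et al., 2023). In Example 1 with $L\to Y$ added, rule 2 is identified and rule 1 is not.

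## 6 RELATION TO OTHER APPROACHES

For one live action and $S_1=I_1$, our criterion is the back–door criterion. Complete criteria for adjustment formulae are given by Shpitser et al. (2010) and, for unconditional sequential plans, by Jung et al. (2024). Dawid & Didelez (2010), Andersen & Zhao (2025) and Bareinboim et al. (2026) give sufficient conditions for evaluating conditional strategies. All these concern distributions or values. Theorem 2 has to produce a wrong decision, through an error that survives every later maximisation.

Requisite observations come from the theory of influence diagrams with known distributions (Shachter, 1998; Lauritzen & Nilsson, 2001). Zhang & Bareinboim (2020) use such reductions for treatment strategies. Condition (3) is a version of the solubility condition of Lauritzen & Nilsson, and is related to strategic relevance (Koller & Milch, 2003). Theorem 1 combines these ideas with simple stability. The main contribution is its converse.

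Two devices in our proofs are borrowed. Sums of independent noise along a path are standard in completeness arguments. Forcing a later decision to report truthfully, by asking it for an entry of a random table, is adapted from van Merwijk et al. (2022), who used it to study value of information.

## 7 DISCUSSION

Requisite stability settles when backward induction on observational data can be justified from the diagram alone. It also shows which parts of simple stability matter for optimisation, and which states may be used.

The necessity results are worst–case statements, and a particular model may give the right decisions although the criterion fails. Our counterexamples choose the state spaces of the covariates. Those for Theorems 2(a) and 4 also choose the action sets. We do not claim necessity when every variable is required to be binary.

## APPENDIX

### GRAPHICAL PRELIMINARIES

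**Lemma 1.**

(a) At a live stage, the law of $R_{i+1}$ given $Z_i$ under $\rho$ depends only on $(R_i,A_i)$.

(b) For every $i$, no $A_l$ with $l\ge i$ is an ancestor of $R_i$ in $D_s$. At a live stage, any action in $H_i$ precedes $A_i$.

(c) Let $G$ be $D_o$ or $D_s$. The check in $G$ fails at a live stage $i$ if and only if

- (F) $H_i$ contains an action, or
- (C) some action with a $G$–parent in $H_i$ is a $G$–ancestor of $Z_i$.

**Proof:** (a) Put $Z'=R_i\cup\{A_i\}$, which contains $R_{i+1}\cap Z_i$. Suppose a $Z'$–open walk in $D_\rho$ joins $R_{i+1}\setminus Z_i$ to $Z_i\setminus Z'$. Stopped at its first visit to $Z_i\setminus Z'$, it is an $i$–walk. Its endpoint then lies in $R_i$, a contradiction.

(b) All live actions from stage $i$ onwards come after $R_i$. On a directed path from $A_l$ to $R_i$, the last action would therefore be an idle $A_{l'}$ with $R_{l'+1}=R_i$. The rest of the path lies in $D_\rho$, contradicting idleness. Next, reading an $i$–walk backwards from an action gives a directed path to a collider in $S_i$ or to $R_{i+1}$. In either case an action outside $Z_i$ must precede $A_i$.

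(c) Take an open walk from $R_{i+1}\setminus Z_i$ to $\sigma$, and let $A$ be its first action. If the walk starts at $A$, or reaches it against an arrow, then $A\in H_i$. Otherwise it enters $A$ from a parent in $H_i$. It then follows arrows until it meets a collider, as it must before reaching $\sigma$. This gives (C).

Conversely, under (F) append $A\leftarrow\sigma$ to the $i$–walk. Under (C), continue the $i$–walk into the action and along a directed path to its first node in $Z_i$. Return along that path and finish at $\sigma$. Both walks are open. ∎

**Lemma 2.** Suppose (3) holds at a live stage $j$, and let $i\le j$ be live. Then $H_j$ contains no action and no member of $I_i$. In particular $R_{j+1}\perp\!\!\!\perp Z_i\mid Z_j$ under $\rho$.

**Proof:** Each live action but the last is an ancestor of the next live state. So $A_i$ is an ancestor of $A_j$ in $D_s$, and Lemma 1(c) gives the first claim. Hence no $j$–walk ends in $Z_i\setminus Z_j$, which gives the second. ∎

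**Remark.** Suppose $i<j$, (3) holds at the live stage $j$, and there is a directed path in $D_\rho$ from $A_i$ to $R_{j+1}$. Since $A_i\notin H_j$, the path meets $S_j$, and its last node there belongs to $R_j$. So if every action is an ancestor of $Y$ in $D_\rho$, the backward scan meets no idle stage up to and including its first failed check. Lemma 1(b,c) also shows that (3) is automatic if $S_i=I_i$ and $I_l\cup\{A_l\}\subseteq I_i$ for all $l<i$.

### PROOF OF THEOREM 1

In any model, $Q_i^\rho$ and $W_i^\rho$ are defined at all possible values. By Lemma 1(a), $W_i^\rho$ is a function of $R_i$.

Every strategy $\mathbf t$, including $\rho$, factorises according to $D_s$. If (3) holds at a live stage $i$, the law of $R_{i+1}$ given $Z_i$ is therefore the same under $\mathbf t$ and $\rho$. Hence

$$E(W_{i+1}^\rho;\mathbf t)=E\{Q_i^\rho(Z_i);\mathbf t\}\le E(W_i^\rho;\mathbf t), \tag{5}$$

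with equality exactly when $t_i$ almost surely maximises $Q_i^\rho$.

Chaining (5) gives $E\{k(Y);\mathbf t\}\le E(W_i^\rho;\mathbf t)$, with equality if the live rules from $i$ onwards are maximisers. By Lemma 1(b), the bound depends only on $t_1,\dots,t_{i-1}$. So maximising rules form a sequentially optimal strategy.

Both $o$ and $\rho$ factorise according to $D_o$. In a positive model, (2) and downward induction therefore give $Q_i=Q_i^\rho$ and $W_i=W_i^\rho$. ∎

### TWO CONSTRUCTIONS

Here, and in the proofs of Theorems 2 and 4, we renumber so that $1,\dots,N$ are the live stages. Idle actions remain in the diagrams without an index. Variables will be vectors of *components*.

**Codes.** Given a walk $w_0,\dots,w_\ell$ and a finite abelian group, attach a separate component $C_p$ to the variable at each position $p$. If no arrow of the walk points at $p$, let $C_p$ be fresh uniform noise. Otherwise let it be the sum of the one or two neighbouring components whose arrows point at $p$.

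List the fresh values in order as $\xi_0,\dots,\xi_h$. Then $C_0=\xi_0$, $C_\ell=\xi_h$, and the colliders carry $\xi_0+\xi_1,\dots,\xi_{h-1}+\xi_h$. Consequently:

> (∗) The collider values and either one of $C_0,C_\ell$ are jointly uniform, and together they determine the other.

**Extensions.** An *extension* of a model adds components, while the old components keep their mechanisms. A new component of a non–action is generated from that variable's old value, its parents and fresh noise. New components of actions are fresh uniform noise under $o$, as they are under $\rho$.

To *forward* $A_j$ means to copy its value along a directed path in $D_\rho$ to a member of $R_{j+1}$. This adds components only to non–actions later than $A_j$. Lemma 2 gives:

> (∗∗) Suppose all new components are generated from the old $Z_j$ and fresh noise, and (3) holds at $l>j$. Then under $\rho$ the old $R_{l+1}$, given the extended $Z_l$, still has law $\kappa_l$.

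The first construction lets $Y$ stand in for a reward that depends on earlier variables. For a function $u(r_j,a_j,\dots,a_N,r_{N+1})$ with values in $[0,1]$, put

$$\Phi_ju(r_j)=\max_{a_j}\sum_{r_{j+1}}\kappa_j(r_{j+1}\mid r_j,a_j)\cdots\max_{a_N}\sum_{r_{N+1}}\kappa_N(r_{N+1}\mid r_N,a_N)\,u .$$

**Lemma 3.** Suppose (3) holds at stages $j,\dots,N$. Given a model, such a function $u$ and $\eta>0$, there are an extension and a function $k$ of the extended $Y$, with values in $[0,1]$, such that:

(a) $|W_j^\rho-\Phi_ju|\le\eta$ at all possible values, where $\Phi_ju$ is computed in the old model.

(b) Actions before $A_j$ receive no components. For $i<j$, the new components of $Z_i$ are jointly uniform and independent of all old components, under both $o$ and $\rho$.

(c) The new mechanisms read no old hidden component. They and $k$ depend on the old model only through its observed state spaces.

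**Proof:** We use downward induction. For $j=N+1$, take $k=u$. Otherwise fix an integer $m\ge2/\eta$. Write $x=(x_v)$ for the old value of $R_j$ and $\mathcal X_v$ for the old state space of $v$.

*The tables.* For each $v\in R_j\setminus R_{j+1}$, choose a $j$–walk ending at $w_\ell=v$. By Lemma 2, no position before the last is an action. Put an independent code on this walk, with values in the group of tables $\mathbb Z_m^{\mathcal X_v}$. Let $\mu$ be a random table whose entry at $x_v$ is zero and whose other entries are fresh uniform noise. Modify the last step as follows.

- If $w_{\ell-1}\to v$, then $v$ stores $C_{\ell-1}+\mu$.
- If $w_{\ell-1}\leftarrow v$, then $v$ stores nothing. Its child $w_{\ell-1}$ reads $x_v$, generates $\mu$ and uses it in place of $C_\ell$.

Write $T_v=C_0$, a component of $R_{j+1}$. Condition on all old components and apply (∗) to each entry. The components stored in $S_j$ are jointly uniform. Together with $x_v$, they determine the entry $T_v[x_v]$. Every other entry of $T_v$ is uniform and independent of them.

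*The report.* Extend $A_j$ to $(a,\hat x,c)$, where $a$ is its old value, $\hat x$ is a report of $x$, and $c=(c_v)$ is a vector of guesses in $\mathbb Z_m$. Forward it. Call the report *accepted* if

- $c_v=T_v[\hat x_v]$ for every $v\in R_j\setminus R_{j+1}$, and
- $\hat x_v=x_v$ for every $v\in R_j\cap R_{j+1}$.

Acceptance is determined by the extended $R_{j+1}$. Given the extended $S_j$, the true report is certain to be accepted with suitable guesses. A false report is accepted with probability at most $1/m$.

Call this model $M^+$, and define

$$u^+=\mathbf 1\{\text{accepted}\}\;u(\hat x,a,r_{j+1},a_{j+1},\dots,r_{N+1}),$$

where the arguments after $a$ are old components. By (∗∗), the value of $\Phi_{j+1}u^+$ in $M^+$ is

$$\mathbf 1\{\text{accepted}\}\;\Phi_{j+1}[u(\hat x,a,\cdot)](r_{j+1}).$$

The new components are independent of the old $R_{j+1}$ given the old $Z_j$. So under $\rho$ the expectation of this quantity, given the extended $Z_j$, is

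$$p(\text{accepted}\mid Z_j)\sum_{r_{j+1}}\kappa_j(r_{j+1}\mid x,a)\,\Phi_{j+1}[u(\hat x,a,\cdot)](r_{j+1}).$$

Its maximum over actions with $\hat x=x$ is $\Phi_ju(x)$. For all other actions it is at most $1/m$.

*The induction.* Apply the lemma at $j+1$ to $M^+$, $u^+$ and $\eta/2$. By its part (b), the further components of $Z_j$ do not change the last expectation. This proves (a).

Now let $i<j$. The table components stored outside $S_j$ lie in $H_j$, which is disjoint from $Z_i$ by Lemma 2. Those stored in $S_j$ are uniform given the old components, under both $o$ and $\rho$. With the induction hypothesis this proves (b). Part (c) holds by construction. ∎

The second construction needs only binary actions.

**Lemma 4.** Suppose (3) holds at stages $j,\dots,N$, the actions $A_j,\dots,A_N$ have one value each, and $u\in[0,1]$ depends only on $r_j$. There is an extension in which these actions become binary and the others are unchanged, with a function $k\in[0,1]$ and new binary components called *flags*, such that:

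(a) $W_j^\rho=\alpha u+\beta$, where $\alpha\ge0$ and $\beta$ depend only on the flags, and $\alpha>0$ when all flags are up.

(b) For $i<j$, every new component of $I_i$ is a flag.

(c) Whenever the actions ignore the new components, the flags are independent of each other and of the old components, with fixed probabilities in $(0,1)$.

**Proof:** Again take $k=u$ for $j=N+1$ and proceed downwards. Use the same walks, and embed each $\mathcal X_v$ in $\mathbb Z_m$ with $m>2|\mathcal X_v|$. Generate and copy uniform values in $\mathbb Z_m$ as in a code, but let each collider store only a flag, which is up if its two inputs agree. If $w_{\ell-1}\to v$, let $v$ store a flag for $C_{\ell-1}=x_v$. Otherwise use $x_v$ in place of $C_\ell$.

Each walk now carries a chain of values that starts with $C_0$ and ends with $x_v$. Given the old components, its successive differences are independent and uniform. The flags record which differences vanish. If all are up, then $C_0=x_v$. Given any other pattern, $C_0\in\mathcal X_v$ has probability at most $|\mathcal X_v|/(m-1)\le1/2$.

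Let $\hat x_v=C_0$ for these $v$, and $\hat x_v=x_v$ on $R_j\cap R_{j+1}$. Make $A_j$ binary and forward it. Define a function of the extended $R_{j+1}$ by

$$u^+=\begin{cases}1/2&\text{if }A_j=0,\\ \{1+u(\hat x)\}/2&\text{if }A_j=1\text{ and every }\hat x_v\in\mathcal X_v,\\ 0&\text{otherwise.}\end{cases}$$

If $F$ indicates that all these flags are up, then $\max_aE(u^+\mid S_j,a;\rho)=(1+Fu)/2$.

By induction we can arrange that $W_{j+1}^\rho=\alpha'u^++\beta'$. The further flags are independent of everything constructed so far. Hence

$$W_j^\rho=\bar\alpha'(1+Fu)/2+\bar\beta',$$

where bars denote expectations given those further flags that lie in $S_j$. This proves (a). Part (b) follows from Lemma 2, and (c) from the independence of the differences and induction. ∎

**Removing zeros.** Mix each mechanism with the uniform distribution, giving the latter weight $\delta$. As $\delta\to0$, the joint distributions converge, uniformly over strategies. By downward induction, $Q_j^\rho$ and $W_j^\rho$ converge at all values that are possible at $\delta=0$. Conditional expectations of $W_j^\rho$ in any regime therefore converge, given any event of positive limiting probability. The same holds if only the mechanisms of new components are mixed.

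### PROOF OF THEOREM 2

Both checks hold after stage $i$. So (5) applies at those stages, and in a positive model

$$Q_i=E(W_{i+1}^\rho\mid Z_i;o). \tag{6}$$

In *Case I*, (3) fails at $i$, and we take $G=D_s$. In *Case II*, (3) holds but (2) fails, and we take $G=D_o$.

Lemma 1(c) provides a $Z_i$–open walk $w_0,\dots,w_\ell$ in $G$, starting in $R_{i+1}\setminus Z_i$, of one of two forms.

- If (F) holds, take an $i$–walk that ends at its only action. This action is outside $Z_i$ and precedes $A_i$.
- Otherwise (C) holds. Take an $i$–walk without actions, followed by an arrow into an action and a directed path, possibly trivial, stopped at its first node in $Z_i$.

Only the second form occurs in Case II, since (F) violates (3). In both forms each action appears at most once.

Put a $\mathbb Z_m$–valued code on the walk, and give all other variables a single value. Write $T=C_0$. The actions *cooperate* if, in the first form, the final action takes the value 1, or if, in the second, each action on the walk copies its predecessor.

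The code components in $Z_i$ are the collider values and, in the second form, $C_\ell$. By (∗) we have three facts.

- If the actions cooperate, these components determine $T$.
- Under $\rho$, these components and $T$ are jointly uniform.
- In the second form, these components are also jointly uniform under cooperation.

Let the observational actions be uniform in Case I, and let them cooperate in Case II.

**Part (a).** We may assume $\varepsilon<1$. Put $\eta=\varepsilon/10$ and take $m\ge1/\eta$. Give $A_i$ a further component $B\in\mathbb Z_m\cup\{\text{pass}\}$ and forward it. Define a function of $R_{i+1}$ by

$$u=\theta\ \text{ if }B=\text{pass},\qquad u=\mathbf 1\{B=T\}\ \text{ otherwise},$$

with $\theta$ specified below. Lemma 3 at $i+1$ gives $|W_{i+1}^\rho-u|\le\eta$ and adds only independent uniform components to $Z_i$. In particular, every value of $Z_i$ has positive probability under $o$.

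*Case I.* Take $\theta=4\eta$. The right side of (6) is at least $3\eta$ for passing and at most $2\eta$ for guessing. So its maximisers always pass. By (5) at the later stages, any strategy that always passes has value at most $5\eta$.

On the other hand, the earlier actions can cooperate, because the walk lies in $D_s$. The rule at $i$ can then infer $T$; if $w_\ell=A_i$, it reads $C_{\ell-1}$ from $I_i$. Guessing $T$, and maximising $Q_j^\rho$ afterwards, gives value at least $1-\eta$.

*Case II.* Take $\theta=1-3\eta$. Under $o$, the code components of $Z_i$ determine $T$. In every state, the right side of (6) is therefore at least $1-\eta$ for some guess, and at most $1-2\eta$ for passing. So its maximisers never pass.

However, $Q_i^\rho\le2\eta$ for every guess, and (5) now holds at $i$ as well. Any strategy that never passes thus has value at most $2\eta$. Passing, and maximising $Q_j^\rho$ afterwards, gives at least $1-4\eta$.

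Since $Y$ has no children, we may replace it by a binary variable with success probability $k(Y)$. Finally remove zeros. For small $\delta$, the strict preferences in (6) persist and every strategy's value moves by less than $\eta$. This proves (a).

**Part (b).** Take $m=2$. Let $A_i$ be a single bit, which also serves as $C_\ell$ if $w_\ell=A_i$ and is otherwise uniform under $o$. Forward it, and put $u=3/4$ if $A_i=0$ and $u=T$ if $A_i=1$.

Apply Lemma 4 at $i+1$, and consider states in which all flags of $S_i$ are up. There, comparing actions by the expectation of $W_{i+1}^\rho$ is equivalent to comparing them by that of $u$, provided the earlier actions ignore the new components.

In Case I, (6) strictly prefers 0 in all these states. Let the earlier actions cooperate. The event that these flags are up and $T=1$ has positive probability and can be recognised from $I_i$. Switching to action 1 on this event strictly increases $E(W_{i+1}^\rho)$.

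In Case II, take such a state with all collider values 0, and with $C_\ell=1$ if $w_\ell\in S_i$. There (6) strictly prefers 1, while $Q_i^\rho$ strictly prefers 0. The state has positive probability when the earlier actions are uniform.

Make $Y$ binary and remove zeros as before. The strict inequalities persist. With greedy later rules, the value of a strategy equals $E(W_{i+1}^\rho)$. So no greedy strategy is sequentially optimal. ∎

### PROOF OF THEOREM 3

Proceed downwards, assuming $R_{i+1}=R_{i+1}^*$. The two choices of states then agree on whether $i$ is live, and there is nothing to check if it is idle.

Suppose it is live, and put $J=I_i\setminus S_i$. Up to its first visit to $J$, a walk is open given $Z_i$ exactly when it is open given $I_i\cup\{A_i\}$. Also, any member of $R_{i+1}\cap J$ belongs to both $R_i^*$ and $H_i$. Hence

$$R_i^*\subseteq S_i\iff H_i\cap J=\emptyset .$$

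By Lemma 2, (3) forces these conditions. When they hold, the two families of $i$–walks coincide, so $R_i=R_i^*$ and $H_i=H_i^*$.

In $D_s$, both conditioning sets have the same ancestors as $A_i$. By Lemma 1(c), (3) therefore holds for one exactly when it holds for the other. Given (3), alternative (F) is excluded, and the same lemma shows that (2) is equivalent to $Z_i\cap K_i=\emptyset$. ∎

### PROOF OF THEOREM 4

The recursion gives (c) ⇒ (b), and (b) ⇒ (a) is immediate.

Suppose (c) fails. Take models $M_1,M_2$ with the same positive observational distribution whose kernels differ at some stage from $i$ onwards. Let $j$ be the first such stage for this pair. Choose a configuration $z$ of the observed variables at which their $\kappa_j$ differ. Every kernel is positive at $z$, so the products

$$\pi_b=\prod_{l=i}^{j}\kappa_l^{M_b}(z),\qquad b=1,2,$$

differ. Label the models and choose $\theta$ so that $\pi_1>\theta>\pi_2$.

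In both models, give $A_i$ an extra bit $B$ and forward the extended action. Put $u=\theta$ if $B=0$. If $B=1$, let $u$ indicate that the old values of $A_i,R_{i+1},A_{i+1},\dots,A_j,R_{j+1}$ all agree with $z$. Apply Lemma 3 at $i+1$, with $2\eta<\min(\pi_1-\theta,\theta-\pi_2)$.

Consider a state at stage $i$ whose old components agree with $z$. By (∗∗) and Lemma 3(a,b), the maximum of $Q_i^\rho$ over actions with $B=1$ is within $\eta$ of $\pi_b$. Over actions with $B=0$ it is within $\eta$ of $\theta$. So every optimal action has $B=1$ in the first model and $B=0$ in the second.

Remove zeros from the new mechanisms only, in the same way in both models. These mechanisms are common to the two models and read no old hidden component, by Lemma 3(c). The extended models thus have the same positive observational distribution and the same $k$. For small $\delta$ they have no common optimal rule at stage $i$, so (a) fails. ∎
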